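# HOW MUCH THE CONE-FREE BARRIER GAINS ON THE MATRIX NORM BALL: RANK BOUNDS FOR SYMMETRIC-CONE FORMULATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral norm ball of $m\times n$ matrices, $2\le m\le n$, has a self-concordant barrier with parameter $m$. Nemirovski and Tunçel used it to show that their cone-free primal-dual methods can beat the usual semidefinite formulation, whose parameter is $m+n$. We determine how much of this gain survives against all formulations of the ball over symmetric cones, with auxiliary variables and with Lorentz factors of any dimension. The least rank of such a cone, which is also its least barrier parameter, is $\Theta(\sqrt{mn})$, and it is $(1+o(1))\sqrt{mn}$ as $n/m\to\infty$. Approximating the ball within a factor $\alpha$ still requires rank $\min\{\sqrt{mn}/7,\ \exp(\Omega(m/\alpha^2))\}$. For $m\ge 8$ and a factor $1+\epsilon$, $0<\epsilon\le1$, the least rank is $\min\{\sqrt{mn},\ (\Theta(1)/\epsilon)^{(m-1)/2}\}$, up to a factor $O(\min\{m,\ln n\})$ in the first term.

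**Key words.** interior-point methods, self-concordant barriers, symmetric cones, extended formulations, spectral norm, lower bounds

**AMS subject classifications.** 90C51, 90C22, 90C25, 52A27

## 1. Introduction.

Consider a convex program with a matrix norm constraint,

$$\min_x\{\langle c,x\rangle: Ax-b\in\mathcal U\},\qquad \mathcal U=\{u\in\mathbf R^{m\times n}:\|u\|\le1\},\quad 2\le m\le n,\tag{1.1}$$

where $\|u\|$ is the largest singular value of $u$. An interior-point method built on a barrier with parameter $\vartheta$ gains a digit of accuracy in $O(\sqrt\vartheta)$ iterations [16]. Nemirovski and Tunçel [15, Section 7.1] compare two primal-dual treatments of the norm constraint.

1) The customary linear matrix inequality (LMI) for $\mathcal U$ has order $m+n$, so that $\vartheta=m+n$.

2) Their cone-free methods work directly with $-\ln\mathrm{Det}(X-uu^T)$ at $X=I_m$. This barrier has an explicit Legendre transformation, and $\vartheta=m$.

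This comparison involves only one conic formulation. The self-scaled methods of [17] accept any symmetric cone and any number of auxiliary variables, so the gain should be measured against the following class.

> **Formulations.** Let $\alpha\ge1$. An *$\alpha$-formulation* over $K$ consists of an affine subspace $\mathcal L$ and an affine mapping $\pi$ with
> $$\mathcal U\subset\pi(K\cap\mathcal L)\subset\alpha\,\mathcal U.\tag{1.2}$$
> We write $r_\alpha(m,n)$ for the least rank of a symmetric cone $K$ over which an $\alpha$-formulation exists.

A formulation describes the whole ball and does not depend on the data $A,b,c$. The rank is the relevant cost because it equals the best barrier parameter of $K$ [12].

It is not clear that $r_\alpha(m,n)$ should grow with $n$ at all, since a Lorentz cone has rank 2 in every dimension. One such cone handles the case $m=1$. Two of them approximate the epigraph of the exponential, the leading example of [15], to any accuracy on bounded sets (Section 6.3).

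Our aim is to show that *on the matrix norm ball the cone-free barrier keeps an unbounded advantage over all symmetric-cone formulations, and that against the best exact one the advantage in the iteration bound is of order $(n/m)^{1/4}$.* The comparison with the customary LMI gives $(n/m)^{1/2}$. We prove three results.

**A. Exact formulations** (Theorem 3.3). One has

$$\tfrac13\sqrt{mn}\le r_1(m,n)\le3\sqrt{mn},$$

and $r_1(m,n)/\sqrt{mn}\to1$ as $n/m\to\infty$. If only linear, conic quadratic and real semidefinite constraints are allowed, the limit is 2.

**B. Coarse approximations** (Theorem 5.1). For every $\alpha\geq1$,

$$r_\alpha(m,n)\ge\min\Big\{\tfrac17\sqrt{mn},\ \exp\Big\{\frac{m}{3100\,\alpha^2}\Big\}\Big\}.$$

Thus the rank remains of order $\sqrt{mn}$ as long as $\alpha^2\le m/(3100\ln n)$. For comparison, a single Lorentz cone achieves $\alpha^2=m$.

**C. Fine approximations** (Theorem 5.3). For $m\ge8$ and $0<\epsilon\le1$,

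$$\min\Big\{\frac{c_0\sqrt{mn}}{\min\{m,\ln n\}},\Big(\frac1{22\epsilon}\Big)^{\frac{m-1}2}\Big\}\le r_{1+\epsilon}(m,n)\le\min\Big\{3\sqrt{mn},\Big(\frac{576}\epsilon\Big)^{\frac{m-1}2}\Big\},$$

where $c_0>0$ is an absolute constant. For $2\le m\le7$ the same holds with a weaker first term on the left, which still grows like a power of $n$. Hence, for every $m\ge2$, the best bound on the rank that does not depend on $n$ is $(\Theta(1)/\epsilon)^{(m-1)/2}$.

The closest earlier result is due to Li and Shu [14]. They show that the smallest real semidefinite lift of the Euclidean ball in $\mathbf R^n$ has order $\lceil2\sqrt{n-1}\rceil$. Our upper bound in A is a block version of the reshaping used there, and our lower bound extends theirs to matrices. Counting dimensions already gives order $\sqrt{mn}$ when Lorentz factors are excluded. Once they are allowed, that count gives nothing, and for $m=1$ the conclusion is false.

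The obstructions of Fawzi [8], Averkov [1] and Saunderson [20] bound the rank of the *largest* factor. They cannot give more than $m+1$ here, because $\mathcal U$ can be written with $n$ LMIs of order $m+1$. The approximation bounds of Fawzi [9] and of Song and Parrilo [22] count linear inequalities or small semidefinite blocks. We know of no earlier lower bound on $r_\alpha(m,n)$ that grows with $n$.

Section 2 collects the tools, and Section 3 treats exact formulations. Section 4 contains the main argument, which averages a formulation against a Gaussian matrix and reduces each Lorentz factor to one $m\times m$ matrix. Section 5 derives B and C. Section 6 discusses iteration counts and extensions.

## 2. Preliminaries on symmetric cones and auxiliary facts.

### 2.1. Notation.

Euclidean and Frobenius norms are denoted $|\cdot|$, the unit sphere of $\mathbf R^m$ is $S^{m-1}$, and $\mathbf E$ is expectation. $O(1)$ stands for positive absolute constants. A *Lorentz cone* is $\mathbf L=\{(t,x):t\ge|x|\}$, with $x$ of any dimension $\ge2$. The trace and the eigenvalues of a quadratic form are those of the associated symmetric operator.

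### 2.2. Symmetric cones.

The following facts can be found in [7].

**SY.I.** [Classification] *A symmetric cone is self-dual and is a product of irreducible ones, and its rank is the sum of their ranks. The irreducible cones are the ray (rank 1), the Lorentz cones (rank 2), and the matrix cones. A matrix cone of rank $s\ge3$ consists of the positive semidefinite Hermitian $s\times s$ matrices over the reals, complex numbers, quaternions or, for $s=3$ only, octonions.* We let $\beta\in\{1,2,4,8\}$ be the real dimension of the scalars. A matrix cone has dimension at most $3s^2$.

**SY.II.** [Faces] *Faces of a product are products of faces. A nonzero proper face of a Lorentz cone is a ray. A nonzero proper face of a matrix cone is a ray, a Lorentz cone, or a matrix cone with the same $\beta$ and smaller rank.*

**SY.III.** [Peirce decomposition] *Let $K$ be irreducible and $a\in K$. The ambient space has an orthogonal decomposition $J_1\oplus J_{1/2}\oplus J_0$ such that $a\in J_1$, $K\cap J_0=\{y\in K:\langle a,y\rangle=0\}$, and each of $J_1,J_0$ is spanned by its intersection with $K$. For a ray, $J_{1/2}=\{0\}$. For a matrix cone, $\dim J_{1/2}\le\beta\lfloor s^2/4\rfloor$.*

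For real matrices, $J_{1/2}$ is the off-diagonal block with respect to the range and the kernel of $a$.

### 2.3. Auxiliary facts.

**AF.I.** [Selections; see [6], Chapters 6 and 7] *A semialgebraic set-valued mapping with nonempty values has a semialgebraic selection. A semialgebraic mapping on a smooth semialgebraic manifold is $C^1$ on a dense open subset.*

**AF.II.** [Gaussian maxima; see [2], Theorem 5.5 and Section 2.5] *If $g$ is a standard Gaussian vector and $f_1,\dots,f_k$ are $\sigma$-Lipschitz functions, then*

$$\mathbf E\max_if_i(g)\le\max_i\mathbf Ef_i(g)+\sigma\sqrt{2\ln k}.$$

**AF.III.** [Gaussian moments] *If $G\in\mathbf R^{m\times\ell}$ and $g\in\mathbf R^\ell$ are standard Gaussian, then*

$$\mathbf E\,\mathrm{Tr}\big[(GG^T)^{1/2}\big]\ge\frac{m\ell}{\sqrt{\ell+m+1}},\qquad\mathbf E|g|\ge\frac\ell{\sqrt{\ell+2}}.$$

Indeed, a uniformly chosen eigenvalue $\lambda$ of $GG^T$ has $\mathbf E\lambda=\ell$ and $\mathbf E\lambda^2=\ell(\ell+m+1)$. Hölder's inequality gives $\mathbf E\lambda^{1/2}\ge(\mathbf E\lambda)^{3/2}(\mathbf E\lambda^2)^{-1/2}$. The second bound is the case of one row.

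**AF.IV.** [Common zeros; see [5, 23]] *Let $1\le\ell\le n$. Any $n-\ell$ continuous mappings, each assigning to every $\ell$-dimensional subspace $\mathcal E\subset\mathbf R^n$ a vector of $\mathcal E$, vanish simultaneously at some $\mathcal E$.*

This expresses the fact that $w_\ell^{\,n-\ell}\ne0$, where $w_\ell$ is the top Stiefel–Whitney class of the tautological bundle over the Grassmannian.

## 3. Exact formulations.

### 3.1. A smaller LMI.

PROPOSITION 3.1. *For $\beta\in\{1,2,4\}$ there is a 1-formulation over a single matrix cone with scalars of dimension $\beta$ and rank at most $2\sqrt{mn/\beta}+m+1$.*

*Proof.* Let $\mathbf F$ be the scalars, and put $a=\lceil\sqrt{n/(\beta m)}\rceil$ and $a'=\lceil\sqrt{mn/\beta}\rceil$. Then $\beta aa'\ge n$. Pad the rows of $u$ with zeros and read them as vectors of $\mathbf F^{aa'}$. This turns $u$ into $[U_1,\dots,U_a]$ with $U_j\in\mathbf F^{m\times a'}$, and $uu^T=\sum_j\mathrm{Re}(U_jU_j^*)$. Stack the $U_j$ vertically into $U\in\mathbf F^{ma\times a'}$. We claim that $u\in\mathcal U$ if and only if some Hermitian $Z$, with diagonal $m\times m$ blocks $Z_{jj}$, satisfies

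$$\begin{bmatrix}Z&U\\U^*&I_{a'}\end{bmatrix}\succeq0,\qquad\sum_{j=1}^a\mathrm{Re}\,Z_{jj}=I_m.\tag{3.1}$$

The LMI says that $Z\succeq UU^*$, so (3.1) implies $uu^T\preceq I_m$. Conversely, if $uu^T\preceq I_m$, we obtain $Z$ by adding $I_m-uu^T$ to the first diagonal block of $UU^*$. The order $ma+a'$ of the LMI obeys the stated bound. ∎

### 3.2. Lorentz factors do not help.

PROPOSITION 3.2. *Suppose that there is a 1-formulation over a symmetric cone whose matrix factors have ranks $s_j$ and scalars of dimensions $\beta_j$. Then*

$$m(n-m)\le\sum_j\beta_j\lfloor s_j^2/4\rfloor.\tag{3.2}$$

REMARK 3.1. Rays and Lorentz factors do not appear in (3.2), however many there are. The proof starts from the slack factorization of [11]. Studying such a factorization near a generic point is in the spirit of Scheiderer [21].

*Proof of Proposition 3.2.* We may assume $n>m$.

1) *Factorization.* Replace $K$ by its smallest face containing $K\cap\mathcal L$, and pass to the span of that face. By SY.II this does not increase the right hand side of (3.2), and now $\mathcal L$ meets $\mathrm{int}\,K$.

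Let $V=\{u:uu^T=I_m\}$ and $S=S^{m-1}\times S^{n-1}$. For $u\in V$ choose $\xi(u)\in K\cap\mathcal L$ with $\pi(\xi(u))=u$. For $(p,q)\in S$, the affine function $1-p^T\pi(\cdot)q$ has minimum 0 on $K\cap\mathcal L$. By conic duality it coincides on $\mathcal L$ with $\langle y(p,q),\cdot\rangle$ for some $y(p,q)\in K$. Summing over the irreducible factors $K_j$, we get

$$1-p^Tuq=\sum_j\langle\xi_j(u),y_j(p,q)\rangle,\qquad u\in V,\ (p,q)\in S.\tag{3.3}$$

All terms are nonnegative, so all of them vanish when $q=u^Tp$.

2) *A generic point.* By AF.I we may take $\xi$ and $y$ to be $C^1$ on dense open sets $V'\subset V$ and $S'\subset S$. After removing nowhere dense subsets, each $\xi_j$ and each $y_j$ is locally either identically zero or nowhere zero.

The mapping $(u,p)\mapsto(p,u^Tp)$ from $V\times S^{m-1}$ to $S$ is open, since it commutes with the group $O(m)\times O(n)$, which is transitive on $S$. We can therefore fix $u\in V'$ and a nonempty connected open set $\Omega\subset S^{m-1}$ such that $(p,u^Tp)\in S'$ for all $p\in\Omega$.

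The space $\mathcal T=\{h:hu^T=0\}$ has dimension $m(n-m)$ and is tangent to $V$ at $u$. Let $h\in\mathcal T$ and $p\in\Omega$. The vector $h^Tp$ is orthogonal to $q=u^Tp$. Differentiate (3.3) in $u$ along $h$ and in $q$ along $h^Tp$. Denoting the two derivatives by dots, we obtain

$$-|h^Tp|^2=\sum_j\langle\dot\xi_j,\dot y_j\rangle.\tag{3.4}$$

3) *Only $J_{1/2}$ contributes.* Apply SY.III to $K_j$ and $\xi_j(u)$. The decomposition does not depend on $p$, and $y_j(p,u^Tp)\in J_0$. For $z\in K_j\cap J_0$, the nonnegative function $\langle\xi_j(\cdot),z\rangle$ vanishes at $u$, and hence so does its derivative. Thus $\dot\xi_j\perp J_0$. The same argument gives $\dot y_j\perp J_1$. Consequently, the $j$-th term of (3.4) is zero whenever the $J_{1/2}$-component of $\dot\xi_j$ is zero. In particular, rays contribute nothing.

4) *Lorentz factors contribute nothing.* Let $K_j$ be a Lorentz cone. The claim is clear if $\xi_j$ or $y_j$ is locally zero. Otherwise $\xi_j(u)\neq0$, and $y_j(p,u^Tp)\ne0$ for all $p\in\Omega$. Take $p\in\Omega$ and unit vectors $v\perp p$ and $w\in\mathrm{Ker}\,u$. The curve

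$$u(\tau)=(I-vv^T)u+v\,(\cos\tau\;u^Tv+\sin\tau\;w)^T$$

lies in $V$ and satisfies $u(0)=u$, $u'(0)=vw^T$ and $u(\tau)^Tp=u^Tp$. Hence $\xi_j(u(\tau))$ is orthogonal to the fixed nonzero vector $y_j(p,u^Tp)\in K_j$. In a Lorentz cone this confines $\xi_j(u(\tau))$ to one ray. The derivative of $\xi_j$ along $vw^T$ is therefore a multiple of $\xi_j(u)$.

Since $m\ge2$, the vectors $v$ orthogonal to some $p\in\Omega$ span $\mathbf R^m$. The matrices $vw^T$ thus span $\mathcal T$, and $\dot\xi_j\in J_1$ for every $h\in\mathcal T$.

5) *Counting.* Suppose that, for some $h\in\mathcal T$, the $J_{1/2}$-component of $\dot\xi_j$ vanishes in every matrix factor. Then (3.4) gives $h^Tp=0$ for all $p\in\Omega$, so $h=0$. These components therefore define an injective linear mapping on $\mathcal T$, and (3.2) follows from SY.III. ∎

Let $r_1^{\mathbf R}(m,n)$ be the least rank of a 1-formulation whose matrix factors are all real.

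THEOREM 3.3. *For $2\le m\le n$,*

$$\begin{array}{ll}
(a)& r_1(m,n)^2\ge m(n-m)-7\quad\text{and}\quad r_1(m,n)\le\sqrt{mn}+m+1;\\[2pt]
(b)& 2\sqrt{m(n-m)}\le r_1^{\mathbf R}(m,n)\le2\sqrt{mn}+m+1;\\[2pt]
(c)& \frac13\sqrt{mn}\le r_1(m,n)\le3\sqrt{mn}.
\end{array}$$

*Proof.* The upper bounds come from Proposition 3.1 with $\beta=4$ and $\beta=1$. The lower bound in $(b)$ is immediate from (3.2).

For $(a)$, let a cone of rank $r$ have $a$ octonionic factors. Each of them contributes 16 to (3.2), and every other factor contributes at most $s_j^2$. The sum is at most $16a+(r-3a)^2\le r^2+16a-9a^2\le r^2+7$.

For $(c)$, the case $n\le3$ is trivial. If $n\ge4$, deleting rows gives a formulation over the same cone with $m'=\min\{m,\lfloor n/2\rfloor\}\ge2$ rows. Here $m'\ge2m/5$ and $n-m'\ge n/2$. Each term in (3.2) is at most $\frac{16}9s_j^2$, so $r^2\ge\frac9{16}\cdot\frac{mn}5\ge\frac{mn}9$. ∎

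## 4. How to linearize a formulation.

The preceding proof depends on the exact zeros in (3.3), which need not exist when $\alpha>1$. We now replace differentiation by Gaussian averaging.

### 4.1. The setup.

We say that an $\alpha$-formulation has *type $(d,k)$* if

$$K=K_0\times\mathbf L_1\times\dots\times\mathbf L_k,$$

where $K_0$ is an arbitrary closed convex set in $\mathbf R^d$ and the $\mathbf L_i$ are Lorentz cones. The $\mathbf L_i$-component of a point is written $(t_i,x_i)$. By SY.I, a formulation over a symmetric cone of rank $r$ has a type with

$$d\le3r^2,\qquad2k\le r.\tag{4.1}$$

If $k=0$, then $d\ge mn$, because $\mathcal U$ is full-dimensional. In the rest of this section, $k\ge1$ and $0<\delta\le\frac12$.

### 4.2. A bounded selection.

The normalization in the next lemma is a relative of the rescalings in [3, 4].

LEMMA 4.1. *After a change of the formulation that preserves $\alpha$ and the type, there are a matrix $u_0$ and a continuous mapping $\xi:\mathcal U\to K\cap\mathcal L$ such that*

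$$\pi(\xi(u))=u_0+(1-\delta)u,\qquad\delta/2\le t_i(\xi(u))\le k\qquad(u\in\mathcal U,\ 1\le i\le k).\tag{4.2}$$

*Proof.* Suppose that, for some $i$, the $\mathbf L_i$-components of all points of $K\cap\mathcal L$ lie on the boundary of $\mathbf L_i$. By convexity they lie on one ray. If they are all zero, we impose this as an equation and translate the component to the constant $(1,0)$. Otherwise we add equations confining the component to the span of the ray, and map the ray linearly onto the axis of $\mathbf L_i$. With $\pi$ adjusted accordingly, $\pi(K\cap\mathcal L)$ is unchanged. By averaging, we may thus assume that some $\xi^\circ\in K\cap\mathcal L$ has all its Lorentz components interior.

Put $\lambda=(1-\delta)/(1-\delta/2)<1$, and choose a polytope $T$ with $\lambda\mathcal U\subset T\subset\mathcal U$. Triangulate $T$, lift the vertices to $K\cap\mathcal L$, and interpolate affinely. This gives a continuous $\phi:T\to K\cap\mathcal L$ with $\pi(\phi(u))=u$.

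Let $C$ be the convex hull of $\xi^\circ$ and the lifted vertices, and let $\xi^*$ maximize $\prod_i(t_i^2-|x_i|^2)$ on $C$. The Lorentz components of $\xi^*$ are interior. Automorphisms of the $\mathbf L_i$ move them to $(1,0)$ and multiply the product by a positive constant. In the new coordinates, the optimality condition at $\xi^*$ reads $\sum_i(t_i-1)\le0$ on $C$. Hence $0\le t_i\le k$ on $C$, and $\xi(u)=(1-\frac\delta2)\phi(\lambda u)+\frac\delta2\xi^*$ satisfies (4.2). ∎

### 4.3. Averaging one Lorentz factor.

We project a random point of a Lorentz cone onto the affine functions of a Gaussian vector. This projection is a standard tool of Banach space theory [19], and it need not preserve the cone. The next lemma shows that, on a subspace of small codimension, a single quadratic inequality guarantees membership. The codimension does not depend on the dimension of the cone.

LEMMA 4.2. *Let $G$ be a standard Gaussian vector in a Euclidean space $\mathcal H$. Let $\zeta=(t,x)\in\mathbf L$ be a bounded measurable function of $G$ with $0<t\le M\,\mathbf Et$, and let $\eta>0$. Then there are a subspace $\mathcal F\subset\mathcal H$ of codimension at most*

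$$2+8\delta^{-2}\ln M+\eta^{-1}$$

*and a positive semidefinite quadratic form $Q$ on $\mathcal F$, with trace at most 1 and eigenvalues at most $\eta$, such that*

$$h\in\mathcal F,\quad(1+\delta)Q(h)\le1\quad\Rightarrow\quad\mathbf E\big[(1+\langle G,h\rangle)\zeta\big]\in\mathbf L.\tag{4.3}$$

*Proof.* Scale so that $\mathbf Et=1$, and let $\nu$ be the probability measure with density $t\le M$ relative to the law of $G$. Put $\Sigma(h)=\mathbf E_\nu\langle G,h\rangle^2$.

We first bound the number $j_+$ of eigenvalues of $\Sigma$ exceeding $1+\delta$. (An estimate of the same kind for bounded densities is used in [9].) Let $\mathcal H_+$ be the span of the corresponding eigenvectors, and let $G_+$ be the projection of $G$ onto it. With $\tau=\frac\delta{2(1+\delta)}$, Jensen's inequality gives

$$e^{j_+\delta/2}\le\exp\{\tau\mathbf E_\nu|G_+|^2\}\le M\,\mathbf E\exp\{\tau|G_+|^2\}=M(1+\delta)^{j_+/2}.$$

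Since $\delta-\ln(1+\delta)\ge\delta^2/4$, we get $j_+\le8\delta^{-2}\ln M$.

Now set $\bar x=\mathbf Ex$, $Xh=\mathbf E[\langle G,h\rangle x]$, and

$$\mathcal F'=\{h\perp\mathcal H_+:\ \mathbf E_\nu\langle G,h\rangle=0,\ \langle\bar x,Xh\rangle=0\}.$$

Choose an orthonormal basis $\{h_j\}$ of $\mathcal F'$ that diagonalizes the restriction of $\Sigma$. Then $0<\Sigma(h_j)\le1+\delta$, and the functions $1$ and $\langle G,h_j\rangle/\sqrt{\Sigma(h_j)}$ are orthonormal in $L_2(\nu)$. Bessel's inequality, applied to each coordinate of $x/t$, yields

$$|\bar x|^2+\sum_j\frac{|Xh_j|^2}{\Sigma(h_j)}\le\mathbf E_\nu|x/t|^2\le1.\tag{4.4}$$

If $|\bar x|=1$, then $X=0$ on $\mathcal F'$ and we take $Q=0$. Otherwise we take

$$Q(h)=\frac{|Xh|^2}{(1+\delta)(1-|\bar x|^2)}.$$

By (4.4), the trace of $Q$ on $\mathcal F'$ is at most 1. Fewer than $1/\eta$ of its eigenvalues exceed $\eta$. Let $\mathcal F$ be the orthogonal complement in $\mathcal F'$ of their eigenvectors.

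For $h$ as in (4.3), the expectation in question equals $(1,\bar x+Xh)$, and $|\bar x+Xh|^2=|\bar x|^2+|Xh|^2\le1$. ∎

### 4.4. Reduction to a covering of the sphere.

PROPOSITION 4.3. *Suppose that there is an $\alpha$-formulation of type $(d,k)$ with $k\ge1$. Let $0<\delta\le\frac12$, $\eta>0$, and*

$$D_1=k\big(2+8\delta^{-2}\ln(2k/\delta)+\eta^{-1}\big).$$

*Choose $\ell$ and $D$ in either of two ways:*

(i) *$\ell=n$ and $D=d+D_1$;*

(ii) *$\ell=n-md$ and $D=D_1$, provided that $n-md\ge m$.*

*Then there are positive semidefinite $m\times m$ matrices $Y_0,\dots,Y_k$, with $\mathrm{Tr}\,Y_0\le D/\ell$ and $\mathrm{Tr}\,Y_i\le1$ for $i\ge1$, such that for every $p\in S^{m-1}$*

$$1-p^TY_0p\le\alpha\theta\Big[\max_{1\le i\le k}\sqrt{p^TY_ip}+\sqrt{2\eta\ln k}\Big],\qquad\theta=\frac{\sqrt{1+\delta}}{1-\delta}\Big(1+\frac{m+3}{2\ell}\Big).\tag{4.5}$$

*Proof.* Let $\xi$ be given by Lemma 4.1. For an $\ell$-dimensional subspace $\mathcal E\subset\mathbf R^n$, let $\mathcal H$ be the space of $m\times n$ matrices with rows in $\mathcal E$, and let $G$ be standard Gaussian in $\mathcal H$. Almost surely $G$ has rank $m$. Put

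$$u(G)=(GG^T)^{-1/2}G\in\mathcal U,\qquad\zeta=\xi(u(G)),\qquad\Xi(h)=\mathbf E\big[(1+\langle G,h\rangle)\zeta\big]\quad(h\in\mathcal H).$$

1) *Choice of $\mathcal E$.* In case (i), $\mathcal E=\mathbf R^n$. The $K_0$-component of the affine mapping $\Xi$ is then constant on a subspace of codimension at most $d$.

In case (ii), let $z_1,\dots,z_d$ be the coordinates of the $K_0$-component of $\zeta$. The rows of the matrices $\mathbf E[z_jG]$ are $md=n-\ell$ vectors of $\mathcal E$. They depend continuously on $\mathcal E$, as one sees by writing $G$ in an orthonormal basis of $\mathcal E$ and using dominated convergence. By AF.IV they all vanish for some $\mathcal E$. For this $\mathcal E$, the $K_0$-component of $\Xi$ is constant on all of $\mathcal H$.

In both cases the constant value is the $K_0$-component of $\mathbf E\zeta$, which belongs to $K_0$. We now identify $\mathcal H$ with $\mathbf R^{m\times\ell}$. This preserves both matrix norms.

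2) *A bound on the spectral norm.* The weight $1+\langle G,h\rangle$ has mean 1, so $\Xi(h)\in\mathcal L$. The mapping $u(\cdot)$ commutes with sign changes and permutations of rows and of columns. Hence $\mathbf Eu(G)=0$ and $\mathbf E[\langle G,h\rangle u(G)]=\gamma h$, where

$$\gamma=\frac{\mathbf E\langle G,u(G)\rangle}{m\ell}\ge\frac1{\sqrt{\ell+m+1}}\qquad[\text{by AF.III}].$$

It follows from (4.2) that $\pi(\Xi(h))=u_0+(1-\delta)\gamma h$.

Apply Lemma 4.2, with $M=2k/\delta$, to each Lorentz component of $\zeta$. This gives forms $Q_1,\dots,Q_k$. Let $\mathcal F$ be the intersection of their domains with the subspace from step 1. Its codimension in $\mathcal H$ is at most $D$.

If $h\in\mathcal F$ and $(1+\delta)\max_iQ_i(h)\le1$, then $\Xi(\pm h)\in K\cap\mathcal L$. By (1.2), $\|u_0\pm(1-\delta)\gamma h\|\le\alpha$, and therefore $(1-\delta)\gamma\|h\|\le\alpha$. By homogeneity,

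$$\|h\|\le\alpha\,\frac{\sqrt{1+\delta}}{1-\delta}\,\sqrt{\ell+m+1}\ \max_i\sqrt{Q_i(h)}\qquad\forall h\in\mathcal F.\tag{4.6}$$

3) *Testing on projected rank-one matrices.* Let $\Pi$ be the orthogonal projector onto $\mathcal F$. Let $g$ be standard Gaussian in $\mathbf R^\ell$, and let $q=g/|g|$. Define $Y_0,\dots,Y_k$ by

$$p^TY_0p=\mathbf E|(I-\Pi)(pq^T)|^2,\qquad p^TY_ip=\mathbf E\,Q_i(\Pi(pg^T)).$$

Summing over an orthonormal basis of $\mathbf R^m$ gives $\mathrm{Tr}\,Y_0=\mathrm{codim}\,\mathcal F/\ell$ and $\mathrm{Tr}\,Y_i=\mathrm{Tr}(Q_i|_{\mathcal F})\le1$.

Fix $p\in S^{m-1}$ and put $h=\Pi(pg^T)$. Then $\|h\|\ge p^Thq=|g|\,|\Pi(pq^T)|^2$. Since $|g|$ and $q$ are independent, AF.III gives

$$\mathbf E\|h\|\ge\frac\ell{\sqrt{\ell+2}}\,(1-p^TY_0p).$$

Each function $g\mapsto\sqrt{Q_i(\Pi(pg^T))}$ is $\sqrt\eta$-Lipschitz and has mean at most $\sqrt{p^TY_ip}$. By AF.II, $\mathbf E\max_i\sqrt{Q_i(h)}$ does not exceed the bracket in (4.5). Taking expectations in (4.6) and using $\sqrt{(\ell+m+1)(\ell+2)}\le\ell+\frac{m+3}2$, we obtain (4.5). ∎

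## 5. Approximate formulations.

### 5.1. Coarse approximations.

THEOREM 5.1. *For $2\le m\le n$ and $\alpha\ge1$,*

$$r_\alpha(m,n)\ge\min\Big\{\tfrac17\sqrt{mn},\ \exp\Big\{\frac m{3100\,\alpha^2}\Big\}\Big\}.$$

*Proof.* Consider an $\alpha$-formulation of rank $r<\frac17\sqrt{mn}$. By (4.1) we have $d<mn$, so $k\ge1$ and $r\ge2$. Apply Proposition 4.3(i) with $\delta=\frac12$ and $\eta=1/m$. Then $\theta\le6$. Since $\ln(4k)\le\ln(2r)\le r$ and $m\le\sqrt{mn}$,

$$D\le3r^2+\tfrac r2(2+32r+m)\le20r^2+\tfrac r2\sqrt{mn}\le\tfrac12mn.$$

We average (4.5) over the uniform distribution of $p$. The left hand side averages to at least $1-D/(mn)\ge\frac12$. For the right hand side, write $p=g/|g|$ with $g$ standard Gaussian in $\mathbf R^m$. By AF.II and AF.III,

$$\mathbf E\max_{i\geq1}\sqrt{p^TY_ip}=\frac{\mathbf E\max_{i\ge1}|Y_i^{1/2}g|}{\mathbf E|g|}\le\frac{1+\sqrt{2\ln k}}{\sqrt{m/2}}.$$

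Therefore

$$\frac12\le\frac{6\alpha}{\sqrt m}\Big[\sqrt2+(2+\sqrt2)\sqrt{\ln k}\Big]\le23\,\alpha\sqrt{\frac{1+\ln k}m}.$$

Finally, $\ln r\ge\ln(2k)\ge(1+\ln k)\ln2\ge m\ln2/(46\alpha)^2\ge m/(3100\alpha^2)$. ∎

### 5.2. Fine approximations.

PROPOSITION 5.2. *Let $0<\delta<\frac1{22}$. Suppose that there is a $(1+\delta)$-formulation of type $(d,k)$ with $k\ge1$, and that*

$$n\ge md+2m/\delta+11k\delta^{-3}\ln(2k/\delta).\tag{5.1}$$

*Then $k\ge(11\delta)^{-(m-1)/2}$.*

*Proof.* Apply Proposition 4.3(ii) with $\eta=\delta^2/(2\ln(2k/\delta))$. By (5.1),

$$D\le11k\delta^{-2}\ln(2k/\delta)\le\delta\ell,\qquad\frac{m+3}{2\ell}\le\delta.$$

Also $\sqrt{2\eta\ln k}\le\delta$. For every unit $p$, inequality (4.5) now gives

$$\max_{i\ge1}\sqrt{p^TY_ip}\ge\frac{(1-\delta)^2}{(1+\delta)^{5/2}}-\delta\ge1-\tfrac{11}2\delta.$$

Thus $p^TY_ip\ge1-11\delta>\frac12$ for some $i\ge1$. Let $\lambda_i$ be the largest eigenvalue of this $Y_i$ and $v_i$ a corresponding unit eigenvector. Then $\frac12<\lambda_i\le1$. With $\chi=\langle p,v_i\rangle^2$,

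$$p^TY_ip\le\lambda_i\chi+(1-\lambda_i)(1-\chi)=\tfrac12+(2\lambda_i-1)(\chi-\tfrac12).$$

It follows that $\chi>\frac12$, and then that $\chi\ge p^TY_ip$. Hence the sphere is covered by at most $k$ double caps $\{p:1-\langle p,v_i\rangle^2\le\rho^2\}$, where $\rho=\sqrt{11\delta}$.

The normalized measure of such a double cap is

$$\int_0^{\arcsin\rho}\sin^{m-2}\psi\,d\psi\ \Big/\int_0^{\pi/2}\sin^{m-2}\psi\,d\psi\ \le\ \rho^{m-1}.$$

For the inequality, substitute $\sin\psi=\rho\sin\psi'$ in the numerator and note that $d\psi\le\rho\,d\psi'$. Consequently $k\rho^{m-1}\ge1$. ∎

Put

$$N(m,n)=\begin{cases}\sqrt{mn}/\min\{m,\ln n\},&m\ge8,\\(n/\ln n)^{(m-1)/(m+5)},&2\le m\le7.\end{cases}$$

THEOREM 5.3. *There is an absolute constant $c_0>0$ such that, for $2\le m\le n$ and $0<\epsilon\le1$,*

$$\min\Big\{c_0N(m,n),\Big(\frac1{22\epsilon}\Big)^{\frac{m-1}2}\Big\}\le r_{1+\epsilon}(m,n)\le\min\Big\{3\sqrt{mn},\Big(\frac{576}\epsilon\Big)^{\frac{m-1}2}\Big\}.$$

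*Proof.* *Upper bound.* The first term comes from Theorem 3.3. For the second, let $v_1,\dots,v_k$ be a maximal $\sqrt\epsilon$-separated subset of $S^{m-1}$. The open balls of radius $\sqrt\epsilon/2$ around these points are disjoint and lie between the spheres of radii $1\pm\sqrt\epsilon/2$. Comparing volumes gives $k\le2m(3/\sqrt\epsilon)^{m-1}$.

The set $P=\{u:|u^Tv_i|\le1,\ i\le k\}$ contains $\mathcal U$. Let $u\in P$, and let $p$ be a leading left singular vector of $u$. Some $v_i$ has $\langle p,v_i\rangle\ge1-\epsilon/2\ge1/(1+\epsilon)$. Since $1\ge|u^Tv_i|\ge\|u\|\langle p,v_i\rangle$, we get $\|u\|\le1+\epsilon$. Thus $P$ gives a $(1+\epsilon)$-formulation. Its rank is $2k\le(576/\epsilon)^{(m-1)/2}$, because $4m\le8^{m-1}$.

*Lower bound.* Consider a $(1+\epsilon)$-formulation of rank $r$. If $k=0$, then $r\ge\sqrt{mn/3}$ and we are done. Otherwise $r\ge2$, and we put $\delta=\frac1{22}r^{-2/(m-1)}$. If $\epsilon\ge\delta$, then $r\ge(22\epsilon)^{-(m-1)/2}$.

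Suppose that $\epsilon<\delta$. We then have a $(1+\delta)$-formulation with $k<r<(11\delta)^{-(m-1)/2}$. By Proposition 5.2, condition (5.1) fails. In view of (4.1), this implies

$$n\le47mr^2+O(1)\,r^{(m+5)/(m-1)}\ln r.\tag{5.2}$$

For $m\le7$ the exponent in the last term is at least 2, so $n\le O(1)\,r^{(m+5)/(m-1)}\ln r$. Either $r>n$ or $\ln r\le\ln n$, and in both cases $r\ge c_0N(m,n)$.

For $m\ge8$ the exponent is at most $13/7$, so (5.2) gives $r\ge\sqrt{mn}/(O(1)\,m)$. This is the required bound when $m\le12400\ln n$. When $m>12400\ln n$, Theorem 5.1 with $\alpha=2$ gives $r\ge\frac17\sqrt{mn}$. ∎

## 6. Consequences and extensions.

### 6.1. Iteration counts.

For short-step primal-dual methods, a bound on the rank is also a bound on the number of steps. We recall the argument of Nesterov and Todd [18]. Let $H$ be a $\vartheta$-logarithmically homogeneous self-concordant barrier for a symmetric cone of rank $r$, so that $\vartheta\ge r$, and let $H^*$ be the dual barrier. Then

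$$H(\xi)+H^*(y)+\vartheta\ln\langle\xi,y\rangle\ge\vartheta\ln\vartheta-\vartheta,$$

with equality on the central path. A step of length at most $\frac12$ in the local norm of $H+H^*$ raises $H+H^*$ by at most $\frac12\sqrt{2\vartheta}+\ln2-\frac12\le\sqrt\vartheta$. Starting from the path, at least $\sqrt r\ln\Delta$ such steps are needed to divide the duality gap $\langle\xi,y\rangle$ by $\Delta\ge2$.

By Theorem 3.3, this is $\Omega((mn)^{1/4}\ln\Delta)$ steps on every exact symmetric-cone formulation, and (3.1) attains this order. The cone-free methods need $O(\sqrt m\ln\Delta)$. We make no lower-bound claim about long-step methods or about the arithmetic cost of a step.

### 6.2. Other building blocks.

The lower bounds of Section 5 use the symmetric cone only through (4.1). They remain valid if $K$ also has closed convex factors of dimension at most 3, each counted as 1 in $r$. This covers exponential cones, three-dimensional power cones, and the epigraphs of univariate convex functions considered in [15].

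The cone of positive semidefinite matrices of the form $\left[\begin{smallmatrix}X&u\\u^T&tI_n\end{smallmatrix}\right]$ is homogeneous of rank $m+1$, and so has a barrier with parameter $m+1$ [12]. The ball $\mathcal U$ is an affine section of it. The cost we have measured is therefore the cost of requiring a *symmetric* cone. For $m=2$ and $n\ge6$, Theorem 3.3$(a)$ gives a homogeneous cone of rank 3 and dimension $2n+4$ whose symmetric-cone lifts all have rank at least $\sqrt{2n-11}$.

### 6.3. Geometric Programming.

The epigraph of the exponential has no exact symmetric-cone formulation, since it is not semialgebraic. Unlike the norm ball, however, it is cheap to approximate. To see this, combine quadrature, as in [10], with the splitting behind Kosaki's variational formula [13]. For $s>0$,

$$s-1-\ln s=\int_0^1\frac{\tau(s-1)^2}{\tau s+1-\tau}\,d\tau=\int_0^1\min_{v+w=s-1}\Big[\frac{v^2}s+\frac{\tau w^2}{1-\tau}\Big]d\tau.$$

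The midpoint rule with nodes $\tau_1,\dots,\tau_L$ replaces the constraint $y\le\ln s$ by

$$v_j+w_j=s-1,\qquad\frac1L\sum_jv_j^2\le s\sigma,\qquad\frac1L\sum_j\frac{\tau_jw_j^2}{1-\tau_j}\le s-1-y-\sigma.$$

These are linear equations and two conic quadratic constraints, so the rank is 4 for every $L$. The error tends to zero uniformly on compact subsets of $\{s>0\}$. When approximation on such a range is acceptable, the cone-free barrier for this epigraph, which has parameter 2, gains at most a factor 2 in $\vartheta$. This example also shows why results B and C cannot be inferred from A.

### 6.4. Remaining gaps.

For each fixed $m\ge8$, Theorem 5.3 determines $r_{1+\epsilon}(m,n)$ up to a factor independent of $n$ and $\epsilon$. We do not know whether the same formula holds for $2\le m\le7$, or whether the factor $\min\{m,\ln n\}$ can be removed. By Theorems 3.3 and 5.1, that factor is absent when $\epsilon=0$ and when $m\ge12400\ln n$.
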